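\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\rSAT}{\textsc{Max $r$-SAT}}
\newcommand{\Cut}{\textsc{Max Cut}}
\newcommand{\CSP}{\textsc{Max CSP}$(\Gamma)$}
\newcommand{\aLP}{\alpha_{\mathrm{LP}}}
\newcommand{\aSDP}{\alpha_{\mathrm{SDP}}}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\lp}{lp}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}

\title{Finding Max $r$-SAT Assignments Beyond $3/4$ Requires Sparse Matrix Powering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Max $r$-SAT Beyond $3/4$}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An algorithm for \rSAT{} has ratio $\alpha$ if it outputs an assignment satisfying at least $\alpha$ times the optimal number of clauses. The logarithmic-space algorithms of [Biswas and Raman, 2021] reach the ratio $\sqrt2/2$ with a constant number of rounds of counting. We ask what computation a better ratio forces.

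For fixed $r\ge2$ and $\alpha>3/4$, we show that \emph{every} algorithm with ratio $\alpha$ can be used to raise an $n\times n$ integer matrix, with $O(1)$ nonzero entries per row and column, to the power $O(\log n)$. In particular, it can compute majorities and compose $\log n$ permutations. The reduction is a non-uniform circuit of constant depth and polynomial size. The same holds for every finite constraint satisfaction problem, with $3/4$ replaced by the integrality ratio of its basic linear program (LP).

Consequently, above the LP ratio, depth-$d$ circuits with AND, OR, NOT and $\mathrm{MOD}_p$ gates, for a fixed prime $p$, need size $2^{n^{\Omega(1/d)}}$. Circuits of fan-in two cannot have depth $o(\log n\log\log n)$ unless all of logarithmic space has circuits of depth $o(\log^2n)$. For polynomial size, we match both depth bounds at every ratio strictly between the LP ratio and the basic semidefinite ratio. Below the LP ratio, constant depth suffices. The lower bounds concern finding assignments, not estimating the optimum.
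\end{abstract}

\section{Introduction, Motivation and Results}
The study of approximation in small space~\cite{BRS21,BR21} asks how much computing power a given approximation ratio needs. NP-hardness marks the ratios that are out of reach. It does not distinguish among those that can be attained in polynomial time, although the algorithms for them range from counting to semidefinite programming.

In \rSAT{}, one is given clauses with at most $r$ literals each and must find an assignment that satisfies many of them. More generally, \CSP{} has constraints drawn from a fixed finite set $\Gamma$ of predicates over a finite domain. Each such problem has a basic linear and a basic semidefinite relaxation, with integrality ratios $\aLP\le\aSDP$. For \Cut{}, $\aLP=1/2$ and $\aSDP>0.878$~\cite{GW95}. For \rSAT{} with $r\ge2$, $\aLP=3/4$~\cite{GW94} and $\aSDP>3/4$~\cite{GW95}; for $r=2$, $\aSDP>0.94$~\cite{LLZ02,BHZ23}.

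Biswas and Raman~\cite{BR21} obtain the ratios $0.618$ and $\sqrt2/2$ for \rSAT{} in logarithmic space. Their algorithms count occurrences of literals, list a family of hash functions and count satisfied clauses. For fixed $r$, they are threshold circuits of constant depth. The familiar ways of passing $\aLP$ look quite different: they solve semidefinite programs~\cite{GW95}, compute eigenvectors~\cite{Tre12} or add up signs along random walks~\cite{KS11}.

We show that computation of this kind cannot be avoided. Any method of beating $\aLP$ can be used as a black box to carry out $O(\log n)$ steps of the power method on a sparse matrix. The difficulty is that a good assignment remains good when a few clauses change, so it need not reveal anything as delicate as a majority. Our reductions hide their input around a variable that the algorithm cannot tell from the others. To beat $\aLP$, the algorithm must recover a hidden label at a typical variable, and in doing so it computes the answer.

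\subsubsection*{The Model.}
An \emph{$\alpha$-approximator} is any function $A$ that maps each instance to an assignment of value at least $\alpha$ times the optimum. An \emph{$A$-gate} evaluates $A$ on instances with given numbers of variables and constraints. Circuits are non-uniform and, unless we say otherwise, have NOT gates and unbounded fan-in AND and OR gates. Size counts inputs and wires. We also consider massively parallel computation (MPC), in the non-uniform form with polynomially many machines~\cite{RVW18}. Each machine stores, sends and receives at most $n^\delta$ bits per round, for a constant $\delta<1$.

\subsubsection*{Related Work.}
Raghavendra~\cite{Rag08} showed that passing $\aSDP$ is NP-hard under the Unique Games Conjecture, of which a proof has recently been announced~\cite{OAI26}. The basic LP gives the threshold for constant-query algorithms on bounded-degree instances~\cite{Yos11} and for multi-pass streaming~\cite{FMW25}. Those lower bounds rest on restricted access to the input. Trevisan~\cite{Tre98} approaches $3/4$ for \textsc{Max SAT} in \textsf{NC}.

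The closest circuit lower bounds that we know of are for $\mathsf{AC}^0$. Yoshida and Zhang~\cite{YZ26} prove one for nearly satisfying a satisfiable 3-CNF formula, and Moitra, Mossel and Sandon~\cite{MMS20} prove one for recovering the root of a broadcast tree. They use average sensitivity and switching lemmas, neither of which survives the addition of parity gates. Ghaffari, Kuhn and Uitto~\cite{GKU19} obtain conditional $\Omega(\log\log n)$ bounds in MPC for component-stable algorithms. We make no stability assumption.

We borrow the comparison of planted instances with broadcast trees from~\cite{MNS15}, and the passage from biased coins to majority from~\cite{SV10}. The main new ingredient is a planted distribution in which the root has a small effect on \emph{every} distant constraint, rather than a large effect on a few.

\subsubsection*{Results.}
Fix $\Gamma$ and a constant $\alpha\le1$.
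\begin{itemize}
\item If $\alpha>\aLP$, then constant-depth, polynomial-size circuits with gates for any $\alpha$-approximator compute majority (Theorem~\ref{thm:maj}), products of logarithmically many permutations (Theorem~\ref{thm:perm}) and logarithmic powers of sparse matrices (Theorem~\ref{thm:power}). This is the main result.
\item Hence, for $\alpha>\aLP$, polynomial-size circuits that output assignments need depth $\Omega(\log n/\log\log n)$, even with $\mathrm{MOD}_p$ gates for a fixed prime $p$. Depth $o(\log n\log\log n)$ with fan-in two would give logarithmic space circuits of depth $o(\log^2n)$. Barring that, no constant-depth threshold circuit passes $3/4$ for \rSAT{} with $r\ge2$. Likewise, $o(\log\log n)$ MPC rounds would refute the one-versus-two-cycles conjecture in the model above (Corollary~\ref{cor:lower}).
\item These three bounds are attained for every $\alpha<\aSDP$ (Theorem~\ref{thm:sdp}), and constant depth suffices for $\alpha<\aLP$ (Theorem~\ref{thm:lp}).
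\end{itemize}
For example, the optimal depth of polynomial-size circuits for \textsc{Max 2-SAT} is constant at ratio $0.74$, and is $\Theta(\log n/\log\log n)$ at both $0.76$ and $0.94$, with or without parity gates.

\section{Preliminaries}
Write $[n]=\{1,\dots,n\}$. The set $\Gamma$ consists of predicates $P:[q]^k\to\{0,1\}$ with $k\le r$, none identically zero. An instance is a list of constraints, possibly with repetitions. A constraint $C$ applies a predicate $P_C\in\Gamma$ to distinct variables, which we call $i_1,\dots,i_k$ when $C$ is understood. An instance has \emph{size $n$} if it has at most $n$ variables and at most $n$ constraints. The value of an assignment is the fraction of constraints it satisfies, and $\opt(I)\ge q^{-r}$ is the largest value.

We write $\E_C$ for the average over constraints, and $P(p_1,\dots,p_k)$ for the mean of $P$ on independent values with distributions $p_1,\dots,p_k$. The ball of radius $R$ about a node of a graph is the subgraph induced by the nodes within distance $R$.

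\subsection{Relaxations}
A solution of the \emph{basic LP} has a distribution $\mu_i$ on $[q]$ for each variable, and a distribution $\mu_C$ on $[q]^k$ with marginals $\mu_{i_1},\dots,\mu_{i_k}$ for each constraint. Its value is $\E_C\E_{\mu_C}P_C$.

Let $M(\mu)$ be the matrix with entries $\Pr_{x\sim\mu}[x_j=a,\ x_{j'}=a']$, indexed by pairs $(j,a)$. The \emph{basic SDP} also requires a positive semidefinite matrix $X$, indexed by pairs (variable, value), whose principal submatrix $X_C$ on the variables of each $C$ equals $M(\mu_C)$. The customary extra unit vector is redundant, since the sum of a variable's Gram vectors is the same throughout a connected component. The optima are $\lp(I)$ and $\sdp(I)$, and
\[
\aLP=\inf_I\ \opt(I)/\lp(I),\qquad \aSDP=\inf_I\ \opt(I)/\sdp(I).
\]

\begin{lemma}\label{lem:gap}
For every instance $J$ there are an integer $L$, maps $F_i:[L]\to[q]$ and permutations $\pi_{C,j}$ of $[L]$ such that
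\[
\E_C\E_{\ell\in[L]}P_C\big(F_{i_1}(\pi_{C,1}\ell),\dots,F_{i_k}(\pi_{C,k}\ell)\big)=\lp(J).
\]
\end{lemma}
\begin{proof}
Take a rational optimal solution with common denominator $L$. Let $F_i$ take each value $a$ exactly $L\mu_i(a)$ times. For each $C$, list $L$ tuples with frequencies $\mu_C$. The $j$th column of this list has the same frequencies as $F_{i_j}$, so it equals $F_{i_j}\circ\pi_{C,j}$ for some permutation $\pi_{C,j}$.\qed
\end{proof}

\subsection{Circuits}
\begin{proposition}[Ajtai~\cite{Ajt93}]\label{prop:count}
For fixed $\eps>0$, the number of ones in a string can be approximated within a factor $1+\eps$ in constant depth and polynomial size.
\end{proposition}

Suppose that a randomized circuit with $n$ inputs accepts with probability at most $a$ on one set of strings and at least $a+\delta$ on another, where $\delta>0$ is constant. Take $O(n)$ copies and count approximately how many accept. By Hoeffding's inequality and a union bound, some fixing of the coins separates the two sets. We call this \emph{amplification}. In the same way, keeping a nearly best output of polynomially many copies derandomizes an approximator, at an arbitrarily small loss in the ratio.

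\begin{proposition}[Razborov~\cite{Raz87}, Smolensky~\cite{Smo93}]\label{prop:rs}
Fix a prime $p$. If a circuit of depth $d$ and size $S$ with $\mathrm{MOD}_p$ gates computes the majority of $t$ bits, then $(O(\log S))^d\ge\sqrt t$.
\end{proposition}

\begin{proposition}[Hesse et al.~\cite{HAB02}, Ben-Or and Cleve~\cite{BC92}]\label{prop:arith}
Iterated addition, iterated multiplication, division and Chinese remaindering of integers have constant-depth, polynomial-size circuits with majority gates. These operations, and the evaluation of integer $\{+,\times\}$-formulas of fan-in two and logarithmic depth, can be done in logarithmic space.
\end{proposition}

\begin{proposition}[Chandra et al.~\cite{CSV84}, Nepomnja\v{s}\v{c}i\u{\i}~\cite{Nep70}]\label{prop:speed}
Fan-in-two circuits of depth $O(\log n)$, and hence constant-depth threshold circuits of polynomial size, can be simulated in depth $O(\log n/\log\log n)$ and size $n^{O(1)}$. A logarithmic-space function of $(\log n)^{O(1)}$ input bits has circuits of constant depth and size $n^{O(1)}$.
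\end{proposition}

A polynomial-size, fan-in-two circuit of depth $d$ can be evaluated in $O(1+d/\log n)$ MPC rounds, by treating $\Omega(\log n)$ layers at a time~\cite{RVW18}.

\subsection{Sparse Random Graphs}
\begin{lemma}\label{lem:tree}
Fix $b\ge1$. Consider a random graph on at most $bN$ nodes in which any $j\le N/2$ given edges are all present with probability at most $(2/N)^j$. For a small constant $\kappa>0$, the ball of radius $\kappa\log N$ about any given node is, with probability $1-o(1)$, a tree with at most $\sqrt N$ nodes.
\end{lemma}
\begin{proof}
The expected number of paths of length $j$ from the node is at most $(2b)^j$, so Markov's inequality gives the size bound. A cycle in the ball yields such a path with $j\le2\kappa\log N$, together with another edge from its end back to the path. The expected number of these is at most $\sum_j j(2b)^j\cdot 2/N=o(1)$.\qed
\end{proof}

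\section{\textsc{Majority}}\label{sec:maj}
In this section and the next, fix $\alpha>\aLP$ and an $\alpha$-approximator $A$. Choose an instance $J$, on variables $[n_0]$, for which $c=\lp(J)$ and $s=\opt(J)$ satisfy $\alpha c>s$. Put $\eps=(\alpha c-s)/10$, and take $L$, $F_i$ and $\pi_{C,j}$ from Lemma~\ref{lem:gap}. Here $C$ always denotes a constraint of $J$. For all distributions $p_i$ on $[q]$,
\begin{equation}\label{eq:product}
\E_CP_C(p_{i_1},\dots,p_{i_k})\le s.
\end{equation}

\subsection{Contracting Hidden States}
We replace labels in $[L]$ by continuous \emph{states} in $\Omega=[0,1]^L$. The label $\lambda(x)$ of a state is the position of its largest coordinate. Distances are measured in the maximum norm. The third property below is the reason for using continuous states.

\begin{lemma}\label{lem:states}
There are a probability measure $\nu$ on $\Omega$, constants $\beta,\gamma>0$ and $\rho<1$, and Lipschitz functions $\Lambda_C$ on $\Omega^k$ with $\beta\le\gamma\Lambda_C\le1/2$, such that the following hold for $x=(x_1,\dots,x_k)\sim\nu^k$.
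\begin{enumerate}
\item $\E[\Lambda_C(x)\mid x_j]=1$ for every $j$.
\item $\E_C\E_x\big[\Lambda_C(x)\,P_C\big(F_{i_1}(\lambda(x_1)),\dots,F_{i_k}(\lambda(x_k))\big)\big]\ge c-\eps$.
\item Let $y$ be a bit that equals $1$ with probability $\gamma\Lambda_C(x)$. Given $y$ and any one state $x_j$, the other states can be generated as $G_{C,j,y}(x_j,\xi)$, where $\xi$ is independent randomness and $G_{C,j,y}(\cdot,\xi)$ is $\rho$-Lipschitz for every $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{One coordinate.} For $K\ge1$, let the pair $(z,z')$ have density proportional to $e^{-K(z-z')^2/2}$ on $[0,1]^2$. The two marginals equal a common measure $\nu_1$, whose density is smooth, positive and at most $3$. Given either member of the pair, the other is a Gaussian centred there, with variance $1/K$, conditioned to lie in $[0,1]$.

Let $\Phi$ and $\varphi$ be the distribution function and the density of $N(0,1/K)$. The $\xi$-quantile $Q=Q(z,\xi)$ of $z'$ given $z$ satisfies
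\[
\Phi(Q-z)=(1-\xi)\Phi(-z)+\xi\,\Phi(1-z).
\]
Differentiating in $z$ gives
\[
1-\frac{\partial Q}{\partial z}=\frac{(1-\xi)\varphi(-z)+\xi\,\varphi(1-z)}{\varphi(Q-z)}.
\]
This ratio is at least $e^{-K/2}$, since all arguments lie in $[-1,1]$. It is at most $1$, since $\varphi\circ\Phi^{-1}$ is concave. Thus $Q(\cdot,\xi)$ is $\rho$-Lipschitz with $\rho=1-e^{-K/2}$.

\textbf{One constraint.} Put $\nu=\nu_1^L$. Draw $z\sim\nu$ and set $x_j(\pi_{C,j}\ell)=Q(z(\ell),\xi_{j,\ell})$, where the $\xi_{j,\ell}$ are independent and uniform on $[0,1]$. Let $\Lambda_C$ be the density of $(x_1,\dots,x_k)$ relative to $\nu^k$. It is smooth and positive on the closed cube. Each $x_j$ has law $\nu$, which proves the first property.

The label $\lambda(z)$ is uniform. The two largest coordinates of $z$ differ by more than $\tau$ with probability $1-O(L^2\tau)$, uniformly in $K$. Moreover, $x_j(\pi_{C,j}\ell)-z(\ell)\to0$ in probability as $K\to\infty$. So we can fix $K$ such that, with probability at least $1-\eps$, $\lambda(x_j)=\pi_{C,j}\lambda(z)$ for all $j$. Lemma~\ref{lem:gap} now gives the second property.

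\textbf{Conditioning on the bit.} Given $y=1$, the tuple has density $\Lambda_C$. By the symmetry of $(z,z')$, we can use $Q$ to generate $z$ from $x_j$, and then use $Q$ again to generate the other states from $z$. The composition is $\rho$-Lipschitz.

Given $y=0$ and $x_j$, the other states have density $(1-\gamma\Lambda_C)/(1-\gamma)$ relative to $\nu^{k-1}$. Generate their real coordinates one at a time as conditional quantiles of independent uniform variables $\xi$. For small $|\gamma|$, all the densities involved are smooth and positive. By the implicit function theorem, the result is continuously differentiable in $(\gamma,x_j,\xi)$. At $\gamma=0$ it does not depend on $x_j$. By compactness, its derivative in $x_j$ therefore tends to zero uniformly as $\gamma\to0$. Fix $\gamma>0$ so small that these maps are $\rho$-Lipschitz and $\gamma\Lambda_C\le1/2$. Finally, let $\beta$ be the least value of the functions $\gamma\Lambda_C$.\qed
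\end{proof}

\subsection{From Assignments to Biased Coins}
For a vector $p$ of probabilities, let $\E_pg$ be the mean of $g$ on independent bits with those probabilities of being $1$. The next lemma shows that $A$ detects a polynomially small change in $p$.

\begin{lemma}\label{lem:coins}
There are constants $\delta,\kappa>0$ such that the following exist for all large $N$: a constant-depth, polynomial-size circuit $g$ with one $A$-gate, on instances of size $O(N)$, and vectors $p,p'$ with entries in $[\beta,1/2]$, satisfying
\[
\|p-p'\|_\infty\le N^{-\kappa}\qquad\text{and}\qquad \E_{p'}g-\E_pg\ge\delta.
\]
\end{lemma}
\begin{proof}
\textbf{Planting an instance.} Make $N$ copies of each variable of $J$, and give each copy $v$ an independent state $x_v\sim\nu$. A \emph{slot} consists of a uniform constraint $C$ of $J$, applied to independent uniform copies of its variables. Draw $\Delta N$ blocks of $B$ independent slots each, where $(1-\beta)^B\le\eps$ and $\Delta$ is a large constant. Let $H$ denote this collection of slots.

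Given $H$ and $x$, independently give each slot $e$ a bit $y_e$ that equals $1$ with probability $\gamma\Lambda_C(x_e)$, where $x_e$ lists the states of its variables. From each block take the first slot with $y_e=1$, or the first slot if there is none. These constraints form the instance $I$.

\textbf{Values of assignments.} For an assignment $\sigma$ and a fresh random slot $e$, put
\[
Z=\E_e\Lambda_C(x_e),\qquad V(\sigma)=\E_e\big[\Lambda_C(x_e)P_C(\sigma_e)\big].
\]
Let $\sigma^*$ give the value $F_i(\lambda(x_v))$ to each copy $v$ of $i$. Two random slots share a variable with probability $O(1/N)$, so $Z$ and $V(\sigma^*)$ have variance $O(1/N)$ over $x$. By Lemma~\ref{lem:states}, $|Z-1|\le\eps$ and $V(\sigma^*)\ge c-2\eps$ with probability $1-o(1)$.

Given $x$, the constraints of $I$ are independent. A fixed $\sigma$ satisfies each with probability within $\eps$ of $V(\sigma)/Z$, and $|V(\sigma)/Z-V(\sigma)|\le|Z-1|$. Choose $\Delta$ so that $q^{n_0N}e^{-2\eps^2\Delta N}=o(1)$. By Hoeffding's inequality, with probability $1-o(1)$, every $\sigma$ has value within $3\eps$ of $V(\sigma)$. On these events $\opt(I)\ge c-5\eps$, and the output $\sigma=A(I)$ satisfies
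\[
V(\sigma)\ge\alpha c-8\eps=s+2\eps.
\]

\textbf{The output is correlated with the states.} Partition $\Omega$ into finitely many boxes, so small that averaging $\Lambda_C$ over each product of boxes changes it by at most $\eps$. Call the averaged function $\bar\Lambda_C$. Let $f_i(b,a)$ be the fraction of copies $v$ of $i$ with $x_v$ in box $b$ and $\sigma_v=a$, and let $p_i(a)=\sum_bf_i(b,a)$. Then
\[
\E_C\sum_{b_1,\dots,b_k}\ \sum_{a_1,\dots,a_k}\bar\Lambda_C(b_1,\dots,b_k)\,P_C(a_1,\dots,a_k)\prod_jf_{i_j}(b_j,a_j)\ \ge\ s+\eps.
\]
The left side is a fixed polynomial in the numbers $f_i(b,a)$. Substituting $\nu(b)p_i(a)$ for them makes it at most $s$, by~\eqref{eq:product}. Hence some $|f_i(b,a)-\nu(b)p_i(a)|$ is at least a positive constant.

Fix a triple $(i,b,a)$ for which this happens with probability $\Omega(1)$. Put $\chi=\mathbf 1_b-\nu(b)$, so that $|\chi|\le1$ and $\E_\nu\chi=0$. The difference $f_i(b,a)-\nu(b)p_i(a)$ is the average of $\chi(x_v)\mathbf 1[\sigma_v=a]$ over the copies of $i$. Square it and take expectations. For independent uniform copies $u,v$ of $i$ and a constant $\delta>0$, we obtain
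\[
\E\big[\chi(x_u)\chi(x_v)\,g\big]\ge2\delta,\qquad\text{where } g=\mathbf 1[\sigma_u=\sigma_v=a].
\]

Lemma~\ref{lem:tree} applies to the incidence graph of $H$. So for some $R=\Theta(\log N)$, with probability $1-o(1)$, the ball of radius $2R$ about $u$ is a tree that avoids $v$. Fix such $H,u,v$ for which the conditional expectation is at least $\delta$. Now $g$ is a function of the bits $y_e$, computed in constant depth with one $A$-gate.

\textbf{Generating the states from the root.} Call a slot \emph{inner} if its distance from $u$ is less than $2R$. In the tree, an inner slot has one parent variable, and its other variables are its children.

Draw $\theta=x_u$ from $\nu$ and visit the inner slots in order of distance. At slot $e$, set $y_e=1$ with probability $\gamma$, independently of everything so far. Then generate the children's states from the parent's by the third part of Lemma~\ref{lem:states}, using fresh randomness $\xi_e$. Give the variables outside the ball independent states. This produces the correct joint law of the states and inner bits: by the first part of the lemma, $y_e$ has mean $\gamma$ whatever the parent's state, and the children occur in no earlier slot.

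Let $\omega$ consist of the inner bits, the $\xi_e$ and the states outside the ball. It is independent of $\theta$ and determines $x_v$. Given $\omega$ and $\theta$, the remaining bits are independent, with probabilities $p_e(\theta)=\gamma\Lambda_C(x_e)\in[\beta,1/2]$. A variable in a remaining slot is either outside the ball or at distance exactly $2R$. In both cases its state is a $\rho^R$-Lipschitz function of $\theta$. So for every $\omega$ and all $\theta,\theta'$,
\[
|p_e(\theta)-p_e(\theta')|=O(\rho^R)\le N^{-\kappa}
\]
for a constant $\kappa>0$.

Put $h(\omega,\theta)=\E[g\mid\omega,\theta]$. We have $\E_\omega\big[\chi(x_v)\E_\theta[\chi(\theta)h(\omega,\theta)]\big]\ge\delta$. Since $\chi$ has mean zero and $|\chi|\le1$, there is an $\omega$ for which the maximum and minimum of $h(\omega,\cdot)$ differ by at least $\delta$. Hard-wire its inner bits into $g$, and take $p$ and $p'$ at the minimizing and maximizing states.\qed
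\end{proof}

\begin{theorem}\label{thm:maj}
Let $\alpha>\aLP$ and let $A$ be an $\alpha$-approximator for \CSP{}. The majority of $t$ bits has constant-depth, polynomial-size circuits with a single layer of $A$-gates.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:coins} with $N=t^{O(1)}$ so large that $tN^{-\kappa}\le\beta$. Let $w\in\{0,1\}^t$ be the input, and let $h\ne h'$ lie in $\{0,\dots,t\}$. Independently for each input $e$ of $g$, choose a uniform $j\in[t]$ and feed $g$ a $1$ with probability
\[
p_e+(p'_e-p_e)\,\frac{tw_j-h}{h'-h}\ \in[0,1].
\]
The resulting bits have probabilities $p$ if $w$ has weight $h$, and $p'$ if it has weight $h'$. Once the coins are fixed, each of them depends on one bit of $w$. Amplification gives a circuit $S_{h,h'}$ that rejects weight $h$ and accepts weight $h'$. The conjunction of $S_{h,h'}$ over all $h\ne h'$ accepts exactly the strings of weight $h'$. Take the disjunction of these over $h'>t/2$.\qed
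\end{proof}

\section{\textsc{Sparse Powering}}
To power a sparse matrix, one follows walks and adds up their weights. Theorem~\ref{thm:maj} supplies the arithmetic. We now show that $A$ can also follow the walks.

\subsection{Composing Permutations}
We need an instance whose hidden labels affect every good assignment but cannot be seen locally. Isomorphisms below preserve predicates and the positions of variables in constraints.

\begin{lemma}\label{lem:lift}
There are constants $\delta,\kappa>0$ such that, for all large $N$, some bounded-degree instance $I$ on the variables $[n_0]\times[L]\times[N]$ has the following properties.
\begin{enumerate}
\item $\opt(I)\ge c$.
\item For an assignment, let $p_{i,\ell}$ be the distribution of its values on $\{(i,\ell)\}\times[N]$. If its value is at least $\alpha c$, then $|p_{i,\ell}(a)-p_{i,\ell'}(a)|\ge\delta$ for some $i,\ell,\ell',a$.
\item For all but $o(N)$ variables, the ball of radius $\kappa\log N$ in the incidence graph is a tree. As a rooted tree, it is determined up to isomorphism by the first coordinate $i$ of its root.
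\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta$ be a large constant. For each $C$, $\ell\in[L]$ and $d\in[\Delta]$, choose fresh uniform permutations $g_1,\dots,g_k$ of $[N]$. For each $t\in[N]$, apply $P_C$ to the variables $(i_j,\pi_{C,j}\ell,g_j(t))$, $j\in[k]$. Let $m\ge\Delta LN$ be the number of constraints. The assignment $(i,\ell,t)\mapsto F_i(\ell)$ has value $c$.

A fixed assignment has expected value $\E_C\E_\ell P_C(p_{i_1,\pi_{C,1}\ell},\dots,p_{i_k,\pi_{C,k}\ell})$. Swapping two values of a permutation changes only two constraints. Exposing the at most $rm$ values in turn, Azuma's inequality bounds the probability of a deviation $\eps$ by $2e^{-\eps^2m/8r}$. For large $\Delta$, with probability $1-o(1)$, no assignment deviates that much. If all the differences in the second property are below $\delta=\eps/rq$, then~\eqref{eq:product} bounds the value by $s+2\eps<\alpha c$.

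Colour each incidence by its triple $(C,d,j)$. Since $\pi_{C,j}$ and $g_j$ are bijections, a variable with first coordinate $i$ has exactly one incidence of each colour with $i_j=i$. So the degrees are bounded, and $i$ determines any ball that is a tree. By Lemma~\ref{lem:tree} and Markov's inequality, with probability $1-o(1)$ only $o(N)$ balls are not trees.\qed
\end{proof}

\begin{theorem}\label{thm:perm}
Let $\alpha>\aLP$, let $A$ be an $\alpha$-approximator for \CSP{}, and fix $\eta>0$. For some $R=\Theta(\log W)$, the product of $R$ permutations of $[W]$ has constant-depth, polynomial-size circuits with a single layer of $A$-gates, on instances of size $O(W^{1+\eta})$.
\end{theorem}
\begin{proof}
Take $I$ from Lemma~\ref{lem:lift} with $N=\lceil W^{1+\eta}\rceil$.

\textbf{Symmetrizing $A$.} Let $\tilde A$ permute the names of the variables and the order of the constraints uniformly at random, call $A$, and translate the answer back. Any isomorphism between two instances carries the output distribution of $\tilde A$ on one to its output distribution on the other.

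\textbf{Finding two kinds of roots.} Every output $\sigma$ of $\tilde A$ on $I$ has value at least $\alpha c$. Hence $\E(p_{i,\ell}(a)-p_{i,\ell'}(a))^2=\Omega(1)$ for some fixed $i,\ell,\ell',a$. Let $\chi$ be $1$ on the class $\{(i,\ell)\}\times[N]$, $-1$ on the class $\{(i,\ell')\}\times[N]$, and $0$ elsewhere. With $f_v(u)=\Pr[\sigma_u=\sigma_v=a]$, the expectation equals $N^{-2}\sum_{u,v}\chi(u)\chi(v)f_v(u)$. So for some $v$, the means of $f_v$ on the two classes differ by $\Omega(1)$. By Markov's inequality there are sets $U_0,U_1$ of $\Omega(N)$ variables, all with first coordinate $i$, such that
\[
\min_{u\in U_1}f_v(u)-\max_{u\in U_0}f_v(u)=\Omega(1).
\]

We compute each bit position of the product's values separately. Fix one position. For $w\in[W]$, choose a root $u_w$ from $U_0$ or $U_1$ according to that bit of $w$. Choose the roots so that their balls of radius $R$ are disjoint trees that avoid $v$. This can be done greedily when $R$ is a small multiple of $\log W$, since each choice then excludes at most $W^{\eta/2}$ variables. The balls are copies of one rooted tree $T$. Write $(w,z)$ for the node of the $w$th ball that corresponds to $z\in T$.

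\textbf{Rewiring the trees.} Let $\tau_1,\dots,\tau_R$ be the input. For each edge $zz'$ of $T$, with $z$ at depth $j-1$ and $z'$ at depth $j$, and for each $w$, replace the incidence between $(w,z)$ and $(w,z')$ by one between $(w,z)$ and $(\tau_j(w),z')$. It keeps its position in the constraint. Call the result $I_\tau$. Each entry of $I_\tau$ is fixed or is determined by one value of some $\tau_j$ or $\tau_j^{-1}$. So $I_\tau$ is computable in constant depth.

Put $\Pi_j=\tau_R\circ\dots\circ\tau_{j+1}$, with $\Pi_R$ the identity. Map $(w,z)$ to $(\Pi_j(w),z)$ when $z$ has depth $j$, and fix all other nodes. Since $\Pi_{j-1}=\Pi_j\circ\tau_j$, this takes each rewired incidence to an original one. Every other incidence has both ends fixed. The map is therefore an isomorphism from $I_\tau$ to $I$. It fixes $v$ and takes $u_w$ to $u_{\Pi_0(w)}$.

\textbf{Reading the product.} On $I_\tau$, the probability that $\tilde A$ gives both $u_w$ and $v$ the value $a$ is thus $f_v(u_{\Pi_0(w)})$. Amplification decides whether $u_{\Pi_0(w)}$ lies in $U_0$ or $U_1$, which is the required bit of $\Pi_0(w)$.\qed
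\end{proof}

\subsection{The Main Theorem and Its Consequences}
For a constant $D$, an instance of \textsc{Sparse Powering} consists of an exponent $h\le D\log W$ and a $W\times W$ matrix $M$ of $W$-bit integers, with at most $D$ nonzero entries in each row and column. The output is $M^h$.

\begin{theorem}\label{thm:power}
Let $\alpha>\aLP$ and let $A$ be an $\alpha$-approximator for \CSP{}. For every $D$, \textsc{Sparse Powering} has constant-depth, polynomial-size circuits with $A$-gates.
\end{theorem}
\begin{proof}
Colour each nonzero entry by its rank among the nonzero entries of its row and its rank among those of its column. Each of the $D^2$ colours defines a partial injection on $[W]$. A walk of length $h$ is determined by its start and its sequence of colours, and there are polynomially many such sequences.

Consider one sequence $f_1,\dots,f_h$. Let $\tau_j$ be the permutation of $[W]\times\{0,\dots,h\}$ that swaps $(w,j-1)$ with $(f_j(w),j)$ whenever $f_j(w)$ is defined. If the walk from $w$ survives $j$ steps, then $\tau_j\circ\dots\circ\tau_1$ takes $(w,0)$ to its $j$th node, in layer $j$. Otherwise the image lies in an earlier layer. A constant number of stages of Theorem~\ref{thm:perm} compute all these products, and so list all walks.

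It remains to multiply the entries along each walk and add the results for each pair of endpoints. Proposition~\ref{prop:arith} does this with majority gates, which Theorem~\ref{thm:maj} supplies.\qed
\end{proof}

\begin{corollary}\label{cor:lower}
Fix $\alpha>\aLP$ and let $A$ be an $\alpha$-approximator for \CSP{}.
\begin{enumerate}
\item For a fixed prime $p$, depth-$d$ circuits with $\mathrm{MOD}_p$ gates that compute $A$ on instances of size $n$ have size $2^{n^{\Omega(1/d)}}$. In particular, polynomial size requires $d=\Omega(\log n/\log\log n)$.
\item If $A$ has fan-in-two circuits of depth $o(\log n\log\log n)$, then every language in logarithmic space has fan-in-two circuits of depth $o(\log^2n)$.
\item If $A$ can be computed in $o(\log\log n)$ MPC rounds, then one $n$-cycle can be distinguished from two $(n/2)$-cycles in $o(\log n)$ MPC rounds, with some memory exponent below $1$.
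\end{enumerate}
\end{corollary}
\begin{proof}
Substitute circuits of depth $d$ and size $S\ge n$ into Theorem~\ref{thm:maj}. This computes the majority of $n^{\Omega(1)}$ bits in depth $d+O(1)$ and size $S^{O(1)}$. Proposition~\ref{prop:rs} gives $(\log S)^{O(d)}\ge n^{\Omega(1)}$, which is the first claim.

Multiplying $W$ permutations of $[W]$ is complete for logarithmic space under projections~\cite{CM87,IL95}. Multiply them in groups of $R$ using Theorem~\ref{thm:perm}. There are $O(\log W/\log\log W)$ stages, each of depth $o(\log W\log\log W)$ under the second hypothesis.

For the third claim, let $\tau$ send each of the $W=2n$ directed edges to the next one along its cycle. There are two cycles exactly when $\tau^{n/2}$ is the identity. Horner's rule in base $\lfloor R/2\rfloor$ computes this power with $O(\log n/\log\log n)$ successive products of at most $R$ permutations. Each takes $o(\log\log n)$ rounds by Theorem~\ref{thm:perm}. If $A$ uses memory exponent $\delta$, choose $\eta$ with $(1+\eta)\delta<1$.\qed
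\end{proof}

\section{Matching Algorithms for \CSP{}}
We now show that the threshold and the three bounds cannot be improved. Let $I$ have size $n$ and $m$ constraints, and let $d_i$ be the number of occurrences of variable $i$. Variables that do not occur are ignored. In this section $1/\eps$ is a large integer, and the constants in $O(\eps)$ depend only on $\Gamma$. Since $\opt(I)\ge q^{-r}$, additive errors $O(\eps)$ are harmless.

Both algorithms round by \emph{folding}, following Raghavendra and Steurer~\cite{RS09}. Suppose each variable has a \emph{type} from a set of constant size. Append a colour from a pairwise independent hash family with a constant number of colours, at least $r^2/\eps$. For each hash function, try every assignment that depends only on type and colour, and keep a nearly best one by Proposition~\ref{prop:count}. This takes constant depth.

For some hash function, at most $\eps m$ constraints repeat a colour. Take any $m'$ of the others, and identify variables of equal type and colour. The result is a legal instance $I'$, and the assignment kept satisfies at least $m'\opt(I')-\eps m$ constraints of $I$. The algorithm need not know $I'$.

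\subsection{Ratios Below $\aLP$}
The next result is a circuit counterpart of Yoshida's algorithm~\cite{Yos11}.

\begin{theorem}\label{thm:lp}
For every $\alpha<\aLP$, some $\alpha$-approximator for \CSP{} has constant-depth, polynomial-size circuits.
\end{theorem}
\begin{proof}
Let $f_C(p)=\max_\mu\big(\E_\mu P_C-\sum_j\|\mu_j-p_{i_j}\|_1\big)$, where the $\mu_j$ are the marginals of $\mu$. This function is concave and has bounded supergradients. If the $p_i$ are distributions, coupling each $\mu_j$ with $p_{i_j}$ shows that the maximum is attained with $\mu_j=p_{i_j}$. So $f(p)=\E_Cf_C(p)$ is the best LP value with marginals $p$.

Keep each $p_i$ in a fixed finite $\eps^2$-net of the simplex. In one step, let $g_i$ be the average, over the constraints $C$ containing $i$, of the $i$-block of a supergradient of $f_C$. Move $p_i$ to a net point $p_i'$ within $2\eps^2$ of the Euclidean projection of $p_i+\eps g_i$ onto the simplex. The blocks take constantly many values, so Proposition~\ref{prop:count} performs a step in constant depth. For optimal marginals $p^*$,
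\[
\|p_i'-p_i^*\|^2\le\|p_i-p_i^*\|^2-2\eps\ip{g_i}{p_i^*-p_i}+O(\eps^2).
\]
Multiply by $d_i/m$ and sum over $i$ and over $\eps^{-2}$ steps. By concavity, some iterate has $f(p)\ge\lp(I)-O(\eps)$.

Fold every iterate, with $p_i$ as the type of $i$. The LP solution remains feasible in the folded instance, so the output has value at least $\aLP\opt(I)-O(\eps)$.\qed
\end{proof}

\subsection{Ratios Below $\aSDP$}
We solve the SDP in $O(\log n)$ steps, each using $O(1)$ arithmetic operations per matrix entry. Matrix norms are Frobenius norms unless marked otherwise. The first lemma is a version of the robustness theorem of~\cite{RS09}.

\begin{lemma}\label{lem:robust}
If $X\succeq0$ and distributions $\mu_C$ satisfy $\|X_C-M(\mu_C)\|=O(\eps)$ for every $C$, then $\sdp(I)\ge\E_C\E_{\mu_C}P_C-O(\eps)$.
\end{lemma}
\begin{proof}
Let $v_{i,a}$ be Gram vectors of $X$. The marginals of the $\mu_C$ at a variable $i$ agree to within $O(\eps)$; let $\mu_i$ be one of them. Put $w_{i,a}=v_{i,a}-\mu_i(a)\sum_bv_{i,b}$. The matrix with entries $\mu_i(a)\mu_j(b)+\ip{w_{i,a}}{w_{j,b}}$ is positive semidefinite, and on each $C$ it is within $O(\eps)$ of $M(\mu_C)$. Its $(i,j)$ block has row sums $\mu_i$ and column sums $\mu_j$.

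Replace the diagonal blocks by $\operatorname{diag}(\mu_i)$, obtaining $Y$. The changes have zero row and column sums. So $Y\succeq-O(\eps)\Pi$, where $\Pi$ projects onto the vectors that sum to zero in every block. Also, $Y_C$ is the moment matrix of the signed measure
\[
\textstyle\prod_i\mu_i+\sum_{i<j}(Y_{ij}-\mu_i\otimes\mu_j)\prod_{l\ne i,j}\mu_l,
\]
where the indices run over the variables of $C$. Since $M(\cdot)$ is a fixed linear map, $Y_C$ is then also the moment matrix of a signed measure of mass $1$ within $O(\eps)$ of $\mu_C$.

The moment matrix of a uniformly random assignment dominates $\Pi/q$, and its local probabilities are at least $q^{-r}$. Mixing it in with weight $O(\eps)$ gives a feasible solution.\qed
\end{proof}

Put $K=\eps^{-2}$ and $\psi_P(Y)=\max_\mu\big(\E_\mu P-K\|Y-M(\mu)\|\big)$. This function is concave and $K$-Lipschitz. For $a\in[q]^k$, let $M(a)$ be the moment matrix of the point mass at $a$. We need a rational substitute for the gradient of $\psi_P$.

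\begin{lemma}\label{lem:response}
There are $\zeta>0$ and bounded rational maps $R_P$ on symmetric matrices, with rational coefficients and no real poles, such that for all $Y\succeq0$ and $a\in[q]^k$,
\[
\ip{R_P(Y)}{M(a)-Y}\ge P(a)-\psi_P(Y)-\eps+\zeta\tr Y.
\]
\end{lemma}
\begin{proof}
Call $\ip R{M(a)-Y}-P(a)+\psi_P(Y)+\eps$ the slack of a matrix $R$. Mollify $\psi_P$ to a smooth concave function within $\eps/4$ of it. Its gradient at $Y$ has slack at least $\eps/2$, since $\psi_P(M(a))\ge P(a)$. Next, $\|Y\|\le\tr Y$ and $\|M(\mu)\|\le r$ give $\psi_P(Y)\ge-K(\tr Y+r)$. So the matrix $-2K\,\Id$ has slack at least $\eps+(\tr Y)/2$ whenever $\|Y\|\ge8r$.

Use the gradient for $\|Y\|\le8r$, use $-2K\,\Id$ for $\|Y\|\ge9r$, and take continuous convex combinations in between. This map has slack at least $2\zeta(r+\tr Y)$ for some $\zeta>0$, and it is continuous on the one-point compactification. By the Stone--Weierstrass theorem, it is uniformly within $\zeta$ of a polynomial with rational coefficients in $1/(1+\|Y\|^2)$ and the entries of $Y/(1+\|Y\|^2)$. This replacement lowers the slack by at most $\zeta(r+\tr Y)$.\qed
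\end{proof}

The next lemma takes the place of matrix multiplicative weights~\cite{AK16} and avoids matrix exponentials. The use of a complex parameter to control an ordered product comes from the multivariate Golden--Thompson inequality~\cite{SBT17,GLSS18}. Below, $\E_w$ is the average over the unit circle $|w|=1$.

\begin{lemma}\label{lem:regret}
Let $H_0,\dots,H_{T-1}$ be real symmetric $d\times d$ matrices of operator norm at most $\eta\le1/2$. Define
\[
W_0=(1+w)\Id,\qquad W_{t+1}=\big(\Id+(1+w)H_t\big)W_t,\qquad X_t=\E_wW_tW_t^*.
\]
For every real vector $u$ with $0<\|u\|^2\le d$,
\[
\sum_{t<T}\ip{H_t}{uu^\top-X_t}\le\eta^2\sum_{t<T}\tr X_t+\eta^2dT+\frac d{2\eta}\ln\frac{(T+1)d}{2\eta}.
\]
\end{lemma}
\begin{proof}
Put $z=1+w$, $V_t=W_t/z$ and $\Phi=\E_w\|V_T\|^2$. On the circle $2\operatorname{Re}z=|z|^2$, so
\[
(\Id+zH_t)^*(\Id+zH_t)=\Id+|z|^2(H_t+H_t^2).
\]
Summing over $t$ gives
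\begin{equation}\label{eq:potential}
\Phi\le d+\sum_t\ip{H_t}{X_t}+\eta^2\sum_t\tr X_t.
\end{equation}

The polynomial $f(z)=u^\top V_Tu/\|u\|^2$ has $f(0)=1$ and $f'(0)=\sum_tu^\top H_tu/\|u\|^2$. On the circle, the identity above gives $\ln|f|\le a|z|^2$ with $a=\eta T$. Cauchy--Schwarz on the coefficients of $f$ in $w$ gives $\ln|f|\le b$ with $b=\frac12\ln((T+1)\Phi)$. In particular $b\ge0$.

At an interior point $z=x\in(0,1)$, the Poisson kernel is $(2x-x^2)/((1-x)|z|^2+x^2)$. As $\ln|f|$ is subharmonic,
\[
\ln|f(x)|\le\frac{2x}{1-x}\,\E_w\min\Big(a,\frac b{|z|^2}\Big)
\le\frac{2x}{1-x}\cdot\frac1\pi\int_0^\infty\min\Big(a,\frac{\pi^2b}{4\phi^2}\Big)\,d\phi
=\frac{2x\sqrt{ab}}{1-x}.
\]
Here we used $|z|\ge2|\phi|/\pi$ for $w=-e^{\mathrm i\phi}$ and $|\phi|\le\pi$. Letting $x\to0$ gives $f'(0)\le2\sqrt{ab}\le\eta a+b/\eta$. With $\lambda=d/2\eta\ge d$, it follows that
\[
\sum_tu^\top H_tu\le\eta^2dT+\lambda\ln\big((T+1)\Phi\big).
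\]
Now use $\lambda\ln\Phi\le\Phi-\lambda+\lambda\ln\lambda$ and~\eqref{eq:potential}.\qed
\end{proof}

\begin{theorem}\label{thm:sdp}
For every $\alpha<\aSDP$, some $\alpha$-approximator for \CSP{} has polynomial-size circuits of depth $O(\log n/\log\log n)$. It also has polynomial-size, fan-in-two circuits of depth $O(\log n\log\log n)$, and so can be computed in $O(\log\log n)$ MPC rounds with polynomially many machines.
\end{theorem}
\begin{proof}
\textbf{Reducing the degree.} We use a standard expander construction (compare~\cite{MR10}). Make one copy of variable $i$ for each occurrence. Place on these $d_i$ copies a $D$-regular multigraph with normalized second singular value at most $\eps$, where $D$ depends only on $\eps$. Replace each constraint by $D^r$ constraints indexed by $(a_1,\dots,a_r)\in[D]^r$, whose $j$th variable is the $a_j$th neighbour of its $j$th occurrence. The degrees are now bounded, and the optimum has not decreased.

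Given an assignment to the copies, let $p_i$ be the distribution of its values on the copies of $i$. By expansion, the distribution on the neighbours of a copy is, on average, within $\eps\sqrt q$ of $p_i$ in $\ell_1$. So giving each variable the value of a random copy loses $O(\eps)$ in expectation. An $r$-wise independent hash family with a polynomial range of size at least $n/\eps$, reduced modulo $d_i$, loses $O(\eps)$ more, and we try all its members. These steps have constant-depth threshold circuits. We may thus assume that $I$ has bounded degree.

\textbf{Solving the relaxation.} Let $d\le qrm$ be the number of pairs (variable, value). Run the recurrence of Lemma~\ref{lem:regret} with
\[
H_t=\frac\eta b\sum_CR_{P_C}\big((X_t)_C\big),
\]
where each summand is padded with zeros. Here $b\ge1$ is a constant bound on the operator norm of the sum, which exists because the degrees and the maps $R_P$ are bounded. Take a rational constant $\eta\le\min(\zeta/b,\ \eps/bqr)$.

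Let $u$ be the indicator vector of an optimal assignment. By Lemma~\ref{lem:response},
\[
\ip{H_t}{uu^\top-X_t}\ge\frac{\eta m}b\Big(\opt(I)-\E_C\psi_{P_C}\big((X_t)_C\big)-\eps\Big)+\eta^2\tr X_t.
\]
Sum over $t$ and apply Lemma~\ref{lem:regret}; the trace terms cancel. Choose a sufficiently large square $T=O(\log n)$. By concavity, $X=\frac1T\sum_{t<T}X_t$ satisfies $\E_C\psi_{P_C}(X_C)\ge\opt(I)-3\eps$.

Let $\mu_C$ attain $\psi_{P_C}(X_C)$. Then $\E_C\E_{\mu_C}P_C\ge\opt(I)-3\eps$ and $\E_C\|X_C-M(\mu_C)\|\le2\eps^2$. Hence all but $2\eps m$ constraints have $\|X_C-M(\mu_C)\|\le\eps$.

\textbf{Rounding.} Write $W_t=\sum_jW_{t,j}w^j$. Then $X$ is the Gram matrix of the rows of $T^{-1/2}[W_{t,j}]_{t<T,\,j}$. Project these rows to dimension $\eps^{-4}$ by a matrix of $4$-wise independent entries $\pm\eps^2$, trying all members of a polynomial-size family. For rows of bounded norm, inner products are unbiased and have variance $O(\eps^4)$. By Chebyshev's inequality, some projection leaves the Gram matrices of all but $O(\eps m)$ constraints within $O(\eps)$ of $M(\mu_C)$.

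Round each projected row to a fixed finite $\eps$-net of the ball of radius $2$, treating longer rows arbitrarily. The type of a variable is its tuple of $q$ rounded rows. Fold, and apply Lemma~\ref{lem:robust} to the folded instance formed by the surviving constraints. The output has value at least $\aSDP\opt(I)-O(\eps)$. Given the $W_{t,j}$, this step has constant-depth threshold circuits.

\textbf{Unfolding the recurrence.} Put $Y_{t,j}=\E_ww^jW_tW_t^*$ and $B_t=\Id+H_t$. These matrices are real, $X_t=Y_{t,0}$, and
\begin{align*}
W_{t+1,j}&=B_tW_{t,j}+H_tW_{t,j-1},\\
Y_{t+1,j}&=B_tY_{t,j}B_t+H_tY_{t,j}H_t+H_tY_{t,j+1}B_t+B_tY_{t,j-1}H_t.
\end{align*}
Since the degrees are bounded, each entry at time $t+1$ is a constant-size rational expression in $O(1)$ entries at time $t$. Their indices are given by tables computable from $I$ in constant depth. Keep numerators and denominators separately. Each entry then unfolds into two integer formulas of depth $O(\log n)$, whose values have polynomially many bits. The label of a node in such a formula is found by composing $O(\log n)$ tables. Composing them in pairs takes $O(\log\log n)$ stages of constant depth.

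\textbf{Evaluating the formulas.} Evaluate modulo polynomially many primes of $O(\log n)$ bits, and recover the values by Proposition~\ref{prop:arith}. With fan-in two, a modular operation takes depth $O(\log\log n)$, and a constant-depth or threshold stage takes depth $O(\log n)$. The total is $O(\log n\log\log n)$.

With unbounded fan-in, cut the formulas into pieces of depth $\log\log n$. Evaluating one piece modulo one prime is a logarithmic-space function of $(\log n)^{O(1)}$ bits, by Proposition~\ref{prop:arith}. By Proposition~\ref{prop:speed}, each piece takes constant depth, and each of the constantly many threshold stages takes depth $O(\log n/\log\log n)$. The total is $O(\log n/\log\log n)$.\qed
\end{proof}

\end{document}
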